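# A (1 + ln 2 + ε)-Approximation for the Metric Prize Collecting Traveling Salesman Problem with a Quota

Claude

*Autonomous unpublished manuscript*

In the Prize Collecting Traveling Salesman Problem as Balas posed it, a tour must collect a quota of prize money while minimizing its length plus the penalties of the omitted cities. We show that if the travel costs are symmetric and satisfy the triangle inequality, then for every fixed ε > 0 the problem can be approximated within 1 + ln 2 + ε in deterministic polynomial time. Here 1 + ln 2 ≈ 1.693. The result allows arbitrary nonnegative prizes and penalties, and also holds for paths with given ends. To our knowledge, the best published ratio was 2 even for unit prizes and no penalties. We also obtain the ratio 1 + ln 2 + ε for orienteering in symmetric metrics, without exceeding the length budget.

## 1. INTRODUCTION

Let $V$ be a set of $n$ vertices with travel costs $c$, prizes $w\ge0$ and penalties $p\ge0$. Given a quota $w_0$ and vertices $r,r'$, possibly equal, we consider the problem

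$$\min\ c(C)+p(V\setminus C)\tag{1.1}$$

subject to

$$w(C)\ge w_0,\tag{1.2}$$

$$C\text{ is a walk from }r\text{ to }r'.\tag{1.3}$$

Each prize counts once. Taking $r=r'$ and trying every $r$ gives the Prize Collecting Traveling Salesman Problem (PCTSP) of Balas [3]. He allowed arbitrary directed costs, for which even the TSP is inapproximable unless P = NP. **Throughout, $c$ is symmetric and satisfies the triangle inequality.**

Balas studied how the subtour constraints interact with the knapsack constraint (1.2), with cutting plane and Lagrangean algorithms in view. Later work has been most successful when (1.2) is dropped. The ratio 2 of Goemans and Williamson [13] for that case has been lowered to 1.599 [4] and recently to just below 3/2 [1].

With a quota, the best published ratios known to us are 2 for $k$-TSP (unit prizes, no penalties) [11] and $2+\varepsilon$ for its path version, $k$-stroll [8]. For unit prizes with penalties, a ratio of 4 is given in [17], and the analogous tree problem has ratio 2 [19]. Orienteering, which maximizes the prize under a length budget, has ratio $2+\varepsilon$ [9]. All these tour algorithms lose a factor of 2 by doubling a tree. The better algorithms for $w_0=0$ do not carry over directly, because they inflate the penalties, and hence the multiplier of (1.2).

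Put $\alpha=1+\ln2$. Our main result (Theorem 6.1) is that for fixed $\varepsilon>0$ one can find in polynomial time a feasible walk whose value is at most

$$(\alpha+\varepsilon)\,c(C)+(1+\varepsilon)\,p(V\setminus C)\tag{1.4}$$

for every feasible $C$. Theorem 6.3 gives the ratio $\alpha+\varepsilon$ for orienteering. The degree of the polynomial grows very rapidly with $1/\varepsilon$.

Section 2 shows that a dynamic program can recover any path except for pieces of small total diameter. This follows the approach of Blum et al. [5] and of Traub, Vygen and Zenklusen [20]; see also [15].

Section 3 strengthens the subtour relaxation by requiring that the visited vertices be fractionally covered by cheap cycles. Each cycle pays a fee that depends on its scale. We separate the resulting inequalities in the round-or-cut manner of [7].

Section 4 runs the growth process of [13], buys some of these cycles in place of doubled edges, and reinvests the savings in further growth. Gholami et al. [12] use such reinvestment for trees and obtain the ratio 1.94281 for $k$-MST. Here the fractional cover determines the price that each vertex offers for a cycle. This produces the constant $1+\ln2$, familiar from the relative greedy method [21].

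Section 5 meets the quota without further loss in the ratio. It combines interpolation in the style of [2, 11] with a phase-by-phase walk between two executions, an idea used for $k$-median in [10]. Section 6 assembles the results.

All data are rational, and we scale the prizes to integers. Vertices at distance zero are merged. A single vertex and a doubled edge count as cycles. We assume that $1/\varepsilon$ is an integer, at least 128, and put $\gamma=\varepsilon^2$. Constants in $O(\cdot)$ are absolute unless stated otherwise. In computations, $\alpha$ is replaced by a close rational upper bound.

## 2. THE DYNAMIC PROGRAM

A *basic set* has the form $\{v: c(a,v)+c(b,v)\le\theta\}$ or $\{v:c(a,v)-c(b,v)\le\theta\}$. Balls are basic, and there are $O(n^3)$ basic sets.

Fix a family $\mathcal P$ of vertex-disjoint paths. Its *pieces* in $W\subseteq V$ are its maximal subpaths inside $W$. A *decomposition* is a binary tree of sets with root $V$, in which each inner set is partitioned by its two children. It has *order* $k$ if each of its sets contains at most $k$ pieces and is a Boolean combination of at most $k$ basic sets. The pieces in the leaves are *final*. The edges of $\mathcal P$ outside the final pieces are *cut*.

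To *split* $W$ along a function $f$ at thresholds $\theta_1>\theta_2>\cdots$, separate $W\cap\{f\le\theta_1\}$ from the rest of $W$, divide it in the same way at $\theta_2$, and so on, omitting trivial divisions.

We use the following form of Bourgain's theorem [6, 16]. There is a constant $\kappa$ such that every metric space on $N\ge2$ points has a random nonempty subset $J$ with
$$\mathbb E\,|c(a,J)-c(b,J)|\ge c(a,b)/(\kappa\log N)\quad\text{for all }a,b.$$

**Proposition 2.1.** For all $k_0\ge1$ and $\eta>0$ there is a $k$ with the following property. Every decomposition of order $k_0$ whose final pieces have total length $F$ can be refined to one of order $k$ in which

(a) the diameters of the final pieces sum to at most $\eta F$;

(b) the diameter of each leaf that contains pieces is at most twice the sum of their diameters.

*Proof.* We refine in rounds until (a) holds. Suppose that before round $j$ every leaf has at most $q_j$ pieces. Put $\ell_j=\kappa\log(2q_j)$ and $N_j=2q_j\ell_j/\eta$.

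Consider a leaf $W$ whose pieces have total length $F_W$ and total diameter $D_W>0$. Choose a diametral pair $a_i,b_i$ in each piece. Bourgain's theorem gives a subset $J$ of these points such that $f=c(\cdot,J)$ satisfies $\sum_i|f(a_i)-f(b_i)|\ge D_W/\ell_j$.

Let $N(\theta)$ count the edges of these pieces with exactly one end in $\{f\le\theta\}$. Call $\theta$ good if $N(\theta)\le N_j$, and split $W$ at all good thresholds. Since $f$ is 1-Lipschitz, $\int N\le F_W$, so the other thresholds have measure at most $F_W/N_j$. The newly cut edges therefore have length at least
$$\int_{\text{good}}N(\theta)\,d\theta\ \ge\ D_W/\ell_j-q_jF_W/N_j.$$
If (a) fails before round $j$, the round thus cuts a length of at least $\eta F/(2\ell_j)$.

We may take $q_{j+1}=q_j+2N_j$. Then $\ell_{j+1}\le\ell_j+\kappa\log(1+4\ell_j/\eta)$, so $\ell_j=O(j\log j)$ with a constant depending on $k_0$ and $\eta$. Hence $\sum1/\ell_j$ diverges. At most $F$ can be cut in all, so the number of rounds is bounded in terms of $k_0$ and $\eta$. Each set $\{f\le\theta\}$ is a union of at most $2q_j$ balls, so the order is bounded as well.

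To obtain (b), take for each piece in a leaf $W$ the ball in $W$ centered at one of its vertices, with radius equal to its diameter. For each component of the intersection graph of these balls, split their union off from $W$. This changes no piece, and the remainder of $W$ contains none. ∎

Let $I$ be a list of pairs of vertices of $W$. A *realization* of $(W,I)$ consists of one walk in $W$ between the members of each pair. Its *value* is its length plus the penalties of the unvisited vertices of $W$. Its *prize* is that of the visited vertices.

**Proposition 2.2.** Fix $k$. Suppose that polynomially many realizations are given for each $(W,I)$, where $|I|\le k$ and $W$ is a Boolean combination of at most $k$ basic sets. Suppose also that either the values of interest or the prizes are polynomially bounded integers. Then one can compute in polynomial time a list of realizations with the following property. Take any $\mathcal P$ and any decomposition of order $k$, keep the cut edges, and replace the pieces in each leaf by a given realization with the same ends. Some member of the list has the same ends as the result, no larger value, and no smaller prize.

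*Proof.* There are polynomially many pairs $(W,I)$. Process them by increasing $|W|$. Consider the given realizations, and all ways of joining stored realizations of $(W_1,I_1)$ and $(W_2,I_2)$ end to end by edges, where $W_1,W_2$ partition $W$. Values and prizes add, apart from the known lengths of the joining edges. Store the best realization for each value of the integer criterion. The property follows by induction over the decomposition. ∎

## 3. THE RELAXATION

Sections 3–5 treat a *local problem*. Besides $V,c,p,w,w_0$, we are given a nonempty set $R\subseteq V$ of roots and numbers $L,M,\Delta$ with $\operatorname{diam}V\le\Delta$. A *solution* is a multigraph $H$ whose vertex set contains $R$, with even degrees and a root in every component. Put $\operatorname{val}(H)=c(H)+p(V\setminus V(H))$.

A *reference* is a family of vertex-disjoint cycles $C_i$, each containing a root, such that with $U=R\cup\bigcup_iV(C_i)$,

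$$\sum_ic(C_i)\le L,\qquad\sum_i\operatorname{diam}C_i\le\Delta,\qquad p(V\setminus U)\le M,\qquad w(U)\ge w_0.\tag{3.1}$$

We assume that a reference exists, and allow an additive error $O(\Delta/\varepsilon^3)$. The case $\Delta=0$ is trivial. Otherwise round the distances up to multiples of $\Delta/n$. The triangle inequality survives, and (3.1) holds with $L+\Delta$ and $2\Delta$. After scaling we may therefore assume that the distances are positive integers and $\Delta=2n$.

We start from the undirected analogue of the cutset inequalities of [3]:

$$\begin{gathered}x(\delta(S))\ge2y_v\qquad(v\in S\subseteq V\setminus R),\\ c\cdot x\le L,\qquad p\cdot(\mathbf 1-y)\le M,\qquad w\cdot y\ge w_0,\\ 0\le x\le2,\qquad0\le y\le1,\qquad y_v=1\quad(v\in R).\end{gathered}\tag{3.2}$$

The incidence vectors $(x^*,y^*)$ of the reference satisfy (3.2).

Given $y$, order $V$ by nonincreasing $y$, roots first, and put $V_0=V$. Obtain $V_{j+1}$ by scanning $V_j$ in this order, keeping each root and each vertex at distance at least $2^j$ from all those already kept. For $v\notin R$ let $\tau(v)=\max\{2^j:v\in V_j\}$.

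**Proposition 3.1.** For all $v$ and $j\ge 0$ there is a vertex $a_j(v)\in V_j$ with $c(v,a_j(v))<2^j$ and $y_{a_j(v)}\ge y_v$. For distinct $v,v'\notin R$,
$$\tau(v)\le2c(v,R),\qquad\min\{\tau(v),\tau(v')\}\le2c(v,v').$$

*Proof.* A vertex of $V_i\setminus V_{i+1}$ is at distance less than $2^i$ from an earlier vertex of $V_{i+1}$. Following these steps for $i<j$ gives $a_j(v)$. The two inequalities follow from the rule for keeping a vertex and from the integrality of the distances. ∎

A *column* is a cycle $K$ in $V\setminus R$ together with a power of two $t_K\le32\Delta$, such that
$$\tau(v)\le t_K/4\quad(v\in K),\qquad c(K)\le t_K/\gamma.$$
Its cost is $\hat c(K)=c(K)+8t_K$. Put $L'=(1+8\varepsilon)L+7\Delta/\varepsilon$.

**Proposition 3.2.** Given $u\ge0$ vanishing on $R$, one can in polynomial time either find a column with $u(K)>\hat c(K)$ or conclude that $u\cdot y^*\le L'$.

*Proof.* First test the columns $\{v\}$ with $t_K=4\tau(v)$. If none is violated, then $u_v\le32\tau(v)\le64\,c(v,R)$.

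Define a metric by $c'(a,b)=c(a,b)+\varepsilon(u_a+u_b)$ for $a\ne b$, and write $\operatorname{diam}'$ for its diameter. For each power of two $t\le32\Delta$, run the dynamic program of Proposition 2.2 with the following data:

- the basic sets are those of $c'$, and $k$ is given by Proposition 2.1 for $k_0=1$ and $\eta=\varepsilon^2\gamma$;
- the value is the $c$-length;
- a vertex $v\notin R$ with $\tau(v)\le t/4$ is *eligible* and has prize $u_v$, and other vertices have prize zero;
- the given realizations join each pair directly.

Close each resulting walk, shortcut it to its eligible vertices, and test it if it forms a column with $t_K=t$. Suppose no violation is found.

Call a path *thin* if each of its subpaths $Q'$ satisfies $c'(Q')\le\operatorname{diam}'(Q')/\gamma$. Let $Q$ be thin, and let $d\in[1,2\Delta]$ be at least $\operatorname{diam}'Q$ and at least $\varepsilon u_v$ for all $v\in Q$. We claim that

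$$u(Q)\le(1+\varepsilon)c'(Q)+3d/\varepsilon.\tag{3.3}$$

Take the power of two $t\in[8d,16d)$. By Proposition 3.1, at most one nonroot vertex of $Q$ is ineligible, and its $u$-value is at most $d/\varepsilon$. Decompose $Q$ by Proposition 2.1. By thinness, the final pieces have total $c'$-length at most $\varepsilon^2c'(Q)$. An interior vertex $v$ of a piece contributes $2\varepsilon u_v$ to this length, so these vertices have total $u$-value at most $\varepsilon c'(Q)$.

The program therefore finds a walk with the ends of $Q$, length at most $c(Q)$, and prize at least $u(Q)-\varepsilon c'(Q)-d/\varepsilon$. Closed, it has length at most $c(Q)+d\le t/\gamma$, so it was tested, unless it has no eligible vertex. In either case its prize is at most $c(Q)+d+8t\le c'(Q)+129d$. This proves (3.3).

Now consider a cycle $C_i$ of the reference with at least two vertices. The bound on $u_v$ gives $\operatorname{diam}'C_i\le2\operatorname{diam}C_i$. Delete one edge of $C_i$. While the resulting path is not thin, take a minimal subpath $P$ with $c'(P)>\operatorname{diam}'(P)/\gamma$. Its interior $Q$ is nonempty and thin, and (3.3) with $d=\operatorname{diam}'P$ gives $u(Q)\le(1+4\varepsilon)c'(P)$. Shortcut past $Q$. This lowers the $c'$-length by at least $(1-\gamma)c'(P)$.

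Apply (3.3) to the thin path that finally remains, with $d=\operatorname{diam}'C_i$. Summing,
$$u(C_i)\le(1+5\varepsilon)c'(C_i)+6\operatorname{diam}(C_i)/\varepsilon.$$
Since $c'(C_i)=c(C_i)+2\varepsilon u(C_i)$, it follows that $u(C_i)\le(1+8\varepsilon)c(C_i)+7\operatorname{diam}(C_i)/\varepsilon$. Now sum over $i$. ∎

**Theorem 3.3.** One can find in polynomial time a point $(x,y)$ satisfying (3.2), a set $\mathcal K$ of columns for this $y$, and weights $\mu_K\ge0$ such that

$$\sum_{K\ni v}\mu_K\ge y_v\quad(v\notin R),\qquad\sum_{K}\mu_K\hat c(K)\le L'+1.\tag{3.4}$$

*Proof.* For given $y$, apply the ellipsoid method [14] to the system
$$u\ge0,\qquad u|_R=0,\qquad u\cdot y\ge L'+1,\qquad u(K)\le\hat c(K)\ \text{ for all columns},$$
separating by Proposition 3.2. If polynomially many columns make the system infeasible, linear programming duality over these and the singleton columns gives (3.4).

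Otherwise the method stops at a vector $u\le64\Delta$ with $u\cdot y\ge L'+1$ and $u\cdot y^*\le L'$. Round $u$ down to multiples of $1/(2n)$. This gives an inequality that separates $y$ from $y^*$, and whose encoding length has a polynomial bound independent of $y$.

Now run the ellipsoid method on $(x,y)$, separating (3.2) by minimum cuts and then applying the procedure above. Every inequality generated holds for $(x^*,y^*)$, so the method cannot conclude infeasibility. Within polynomial time it must therefore reach a point for which (3.4) is obtained. ∎

We fix these $x,y,\mathcal K,\mu$ until the end of Section 5. From now on, columns are members of $\mathcal K$.

## 4. THE LAGRANGEAN PROBLEM

Let $\lambda\ge0$ and $\pi=p+\lambda w$. We use a growth process financed by *sources*, each with a location, a birth time and initial funds. Every vertex $v$ carries a source born at time 0 with funds $\pi_v$.

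A *purchase* is a pair $(K,X)$, where $K$ is a column and $X$ is a nonempty set of its vertices, said to be *claimed*. The claimed sets are disjoint. A purchase creates a source born at time $t_K$ and located at the first vertex of $K$ in the $y$-order. Its funds are specified below. Order the sources by taking the vertex sources first, in the $y$-order, and then the purchases by their first claimed vertices.

Edge loads start at zero, and an edge is *tight* when its load equals its cost. The *clusters* are the components of the tight edges, with all roots identified. A cluster is *active* if it contains no root and contains a source that has been born and has a positive balance. Each active cluster loads every edge leaving it at rate 1, and its first such source spends at rate 4.

Suppose a source with location $v$ and birth time $b$ is spending at a time $t\ge2b$. We call $a_j(v)$ the *representative* of its cluster, where $2^j$ is the largest power of two not exceeding $\max\{1,t/2\}$. If $t<2b$, the cluster has no representative. Let $m_v$ be twice the total time during which $v$ is a representative.

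**Proposition 4.1.** A representative $a$ at time $t$ lies in the cluster it represents, and $t<4\tau(a)$. No cluster is active after time $64\Delta$. Furthermore,

$$y\cdot m\le L,\qquad m(K)\le\hat c(K)\ \text{ for every column }K.\tag{4.1}$$

*Proof.* Let $a=a_j(v)$. If $j=0$, then $a=v$. Otherwise $c(v,a)<t/2\le t-b$. Since $v$ has been in active clusters throughout $[b,t]$, it has joined $a$. In both cases $a\notin R$ and $t<4\cdot2^j\le4\tau(a)\le8\Delta$. Spending without a representative ends by time $2b\le64\Delta$.

An active cluster $S$ with representative $a$ has $x(\delta(S))\ge2y_a$. Integrating over time, and using that loads never exceed costs, gives $y\cdot m\le c\cdot x\le L$.

Vertices of $K$ are representatives only before time $t_K$. Whenever two or more of them are representatives, each of their clusters loads at least two edges of $K$. Hence $m(K)\le c(K)+2t_K$. ∎

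In particular, the values $m_v$ for $v\in K$ are already determined at time $t_K$.

Purchases are made in *phases*, numbered chronologically. At each time that is a power of two between 4 and $32\Delta$ there are $1/\varepsilon$ consecutive phases. Let $t_\ell$ be the time of phase $\ell$, and $\mathcal K_\ell=\{K:t_K=t_\ell\}$. Discard columns of weight zero. For a vertex with $Y_v:=\sum_{K\ni v}\mu_K>0$, put
$$h_v^\ell=\frac{\varepsilon}{Y_v}\sum_{k\le\ell}\ \sum_{K\in\mathcal K_k,\ K\ni v}\mu_K.$$
This rises from 0 to 1 in steps of at most $\varepsilon$. Fix rational *prices* $\theta_v^\ell$ with
$$2^{h_v^{\ell-1}}/(1+\varepsilon)\le\theta_v^\ell\le2^{h_v^{\ell-1}}.$$

A *plan* consists of $\lambda$ and, for each phase $\ell$, a family of funded purchases from $\mathcal K_\ell$ and a set $Z_\ell$ of *excused* vertices. The set $Z_\ell$ must lie in the union of at most three columns of $\mathcal K_\ell$. We require the following in each phase $\ell$.

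**(P1)** Each purchase satisfies $\sum_{v\in X}\theta_v^\ell m_v\ge\hat c(K)$.

**(P2)** Each $K\in\mathcal K_\ell$ satisfies $\sum\theta_v^\ell m_v\le\hat c(K)$, where the sum is over the $v\in K$ that are neither claimed nor excused in phases $1,\dots,\ell$.

**(P3)** Each purchase has the *full funds* $g=4t_K+\sum_{v\in X}(2-\theta_v^\ell)m_v$, except that one purchase may have any funds in $[0,g]$.

A phase is *clean* if $Z_\ell=\emptyset$ and all its funds are full. Any initial segment of a plan has a *greedy completion* by clean phases. In each remaining phase, as long as the unclaimed vertices of some column of $\mathcal K_\ell$ have $\sum\theta_v^\ell m_v>\hat c(K)$, buy the first such column and claim them.

Let $\sigma$ be the total final balance of the sources.

**Proposition 4.2.** Every plan satisfies $\pi\cdot y-\sigma\le(\alpha+8\varepsilon)L+O(\Delta/\varepsilon^3)$.

*Proof.* Weight each source by the $y$-value of its location. The weighted final balances total at most $\sigma$. By Proposition 3.1, the weighted spending of clusters with representatives is at most $2\,y\cdot m$. A purchase source spends at most $4t_K$ without a representative, which cancels the first term of $g$. Its weight is at least $y_v$ for every $v\in X$. Hence
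$$\pi\cdot y-\sigma\le\sum_vy_vm_v\vartheta_v+(\text{total shortfall from full funds}),$$
where $\vartheta_v=\theta_v^\ell$ if $v$ is claimed in phase $\ell$, and $\vartheta_v=2$ if it is never claimed.

By (4.1), the shortfall in phase $\ell$ and the terms of the vertices in $Z_\ell$ are $O(t_\ell/\gamma)$. Since $\sum_\ell t_\ell\le64\Delta/\varepsilon$, together they contribute $O(\Delta/\varepsilon^3)$.

Let $v\notin R$ have $y_v>0$ and never be excused. Summing over the phases $\ell$ after which $v$ is still unclaimed,
$$\vartheta_v\le1+\sum_\ell\bigl(2^{h_v^\ell}-2^{h_v^{\ell-1}}\bigr)\le1+(1+2\varepsilon)\ln2\sum_\ell\theta_v^\ell\,(h_v^\ell-h_v^{\ell-1}).$$
Multiply by $y_vm_v$ and sum over these $v$. By $y_v\le Y_v$ and (P2), the result is at most
$$y\cdot m+(1+2\varepsilon)\ln2\sum_\ell\sum_{K\in\mathcal K_\ell}\varepsilon\mu_K\hat c(K)\ \le\ L+(1+2\varepsilon)(L'+1)\ln2.$$
Substituting for $L'$ completes the proof. ∎

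We next turn a plan into solutions. The *blocks* are the components of the graph on $V$ formed by the purchased cycles, with all roots identified. Put $\Omega=65\Delta$. The *expiry* of a source is the first moment, from its birth on, at which its balance is zero, or $\Omega$ if there is none.

A *schedule* is a list of all sources and some tight edges, with nondecreasing labels in $[0,\Omega]$. Its *classes* at time $t$ are the components formed on the blocks by the listed edges with label less than $t$. We require:

**(S1)** The label of an edge is at least the time at which it becomes tight. The label of a source is at least its expiry.

**(S2)** For all but finitely many $t$, every active cluster lies within one class, and every source with birth time $<t<$ label lies in a class containing a root or an active cluster.

A schedule may also list extra copies of the edges of one column, and up to three *dummy* sources without funds. These are exempt from (S1), and the dummies are exempt from (S2). The *canonical* schedule has no such items. It lists all sources and tight edges with the least labels allowed, breaking ties by a fixed rule. It satisfies (S2) by the definition of the process.

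Given a schedule, scan its edges in order and keep those that close no cycle on the blocks. Call the resulting forest $F$. For a source $i$, let $D_i$ be the component of its block under the edges listed before $i$. It spans a subtree of $F$. A subtree of $F$ containing the root block is *closed* if it contains the block of $i$ whenever it meets $D_i$.

Let $T$ be the smallest closed subtree. It is obtained from the root block by repeatedly adding the path in $D_i$ to a missing source $i$. The *output* of the schedule consists of the blocks of $T$, their purchased cycles, and two copies of each edge of $T$. It is a solution.

**Theorem 4.3.** There is a bound $A=(\alpha+8\varepsilon)L+M+O(\Delta/\varepsilon^3)$ such that the output $H$ of every schedule of every plan satisfies

$$\operatorname{val}(H)-\lambda\,(w(H)-w_0)\le A.\tag{4.2}$$

*Proof.* Fix a time $t$ other than the finitely many labels, event times and exceptions in (S2). Contracting the classes turns $T$ into a tree. Call a nonroot class of this tree *live* if it contains a source with label greater than $t$. Such a source is located in $H$, because $T$ is closed.

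Each edge of $T$ was added on the path to a source that lies beyond it and is listed after it. Hence every nonroot leaf of the contracted tree is live. The degrees of the live classes and the root class therefore sum to at most twice the number of live classes. The spending source of an active cluster has label greater than $t$, so only these classes load edges of $T$. Ordinary edges of $T$ inside a class receive no further load, by (S1). Thus twice the load on the ordinary edges of $T$ grows at a rate of at most 4 per live class.

At most three live classes contain a dummy. Charge each live class that contains a purchase with $t_K>t$ to that purchase, which belongs to $H$. By (S2), every other live class contains an active cluster. Its spending source lies in $H$. Its representative, if any, is never claimed: a column claiming it would have $t_K>t$ by Proposition 4.1, and would lie in this class.

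Conversely, let $(K,X)$ be a purchase in $H$. Whenever a vertex of $X$ represents a cluster, the class of that cluster meets $T$, so its spending source lies in $H$. This accounts for further spending of $2m(X)$.

Let $E$ be the total spending of the sources in $H$. The extra edges and dummies contribute $O(\Delta/\gamma)$, so
$$c(H)\le E+\sum_{(K,X)\text{ in }H}\bigl(c(K)+4t_K-2m(X)\bigr)+O(\Delta/\gamma).$$

A source with positive final balance has label $\Omega$, and lies in $H$ by (S2) at a time after $64\Delta$. Hence $E\le\pi(H)-\sigma+\sum g$, summed over the purchases in $H$. By (P1), $g+c(K)+4t_K-2m(X)\le0$. Therefore $c(H)\le\pi(H)-\sigma+O(\Delta/\gamma)$, that is,
$$\operatorname{val}(H)-\lambda w(H)\le p(V)-\sigma+O(\Delta/\gamma).$$
Now apply Proposition 4.2, and note that $p(V)-\pi\cdot y\le M-\lambda w_0$ by (3.2). ∎

## 5. THE QUOTA

Call a solution *high* if its prize is at least $w_0$, and *low* otherwise. The *side* of a schedule is that of its output, and the side of a plan is that of its canonical schedule. We *finish* if we find a high solution of value at most $A+4\Delta$.

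**Proposition 5.1.** Given solutions $H\subseteq H^+$ and $\phi\in[0,1]$, one can find in polynomial time a solution with prize at least $(1-\phi)w(H)+\phi w(H^+)$ and value at most $(1-\phi)\operatorname{val}(H)+\phi\operatorname{val}(H^+)+4\Delta$.

*Proof.* If the prizes are equal, take the better solution. Otherwise note that the edges of $H^+-H$ form closed walks starting in $V(H)$. Concatenate their vertex visits and edges into one cyclic sequence, and lay it out on a circle. The first visit to each $v\notin V(H)$ occupies an interval of length $w_v$, and every other item occupies a point.

Select the items meeting a uniformly random arc that covers a fraction $\phi$ of the circle. They always carry enough prize. Each edge is selected with probability $\phi$, and each new vertex with probability at least $\phi$. The selection consists of whole closed walks and at most two partial ones. Add it to $H$, joining both ends of each partial walk to one root. The expected value obeys the stated bound, and there are only polynomially many selections to try. ∎

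In particular, if $H\subseteq H^+$ are a low and a high output for the same $\lambda$, we finish: choose $\phi$ so that the interpolated prize is $w_0$, and use (4.2).

**Proposition 5.2.** If a schedule with at most one dummy is on the opposite side from its plan, we can finish in polynomial time.

*Proof.* Transform the schedule as follows, moving one item at a time and keeping the list sorted.

1. Append the missing tight edges with label $\Omega$.
2. Lower the labels of the ordinary edges, and then those of the real sources, to their canonical values.
3. Move the extra edges to the end and the dummy to the front, where they do not affect the output.
4. Put ties among the other items in canonical order.

Conditions (S1) and (S2) are preserved throughout, since after step 2 they hold without the extra edges. The order changes by polynomially many exchanges of adjacent items with equal labels. One of these exchanges changes the side. Let $T$ and $T'$ be the low and the high tree at this exchange, in forests $F$ and $F'$.

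Exchanging two sources changes nothing. Exchanging a source and an edge preserves the forest and enlarges or shrinks one $D_i$. The trees are then nested, and we finish.

If two edges are exchanged, all the sets $D_i$ are preserved. The forests must therefore differ, and $F'=F-e+f$, where $e,f$ are the exchanged edges. In the low schedule, insert dummies at both ends of $f$ immediately after these two edges. The resulting tree $T^+$ contains $T$.

If $e\notin T^+$, then $T^+$ is a closed subtree of $F'$. If $e\in T^+$, the dummies force both ends of $f$ into $T^+$, and $T^+-e+f$ is a closed subtree of $F'$. In both cases $T^+$ contains all blocks of $T'$, so its output is high. We finish with $T\subseteq T^+$. ∎

**Proposition 5.3.** Let $\Pi(z)$, for $z$ in an interval, be either

(i) the entirely greedy plan with $\lambda=z$, in which case put $\ell=0$; or

(ii) the greedy completion of given phases $1,\dots,\ell$, in which $z$ is the funding of one purchase of phase $\ell$.

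Suppose the plans at the two ends of the interval are on opposite sides. Then in polynomial time we can either finish, or find two plans on opposite sides that agree in $\lambda$ and in phases $1,\dots,\ell$ and are clean afterwards.

*Proof.* We use parametric search [18]. The computation of the side of $\Pi(z)$ only forms and compares affine functions of $z$. It can thus be run at $\zeta\pm0$, meaning at points infinitesimally close to $\zeta$. We seek a $\zeta$ whose side differs from that at $\zeta+0$ or $\zeta-0$.

First test the two ends of the interval. Then simulate the computation for an unknown interior $z$. Whenever a comparison has its critical point $\zeta$ inside the interval, test $\zeta-0$, $\zeta$ and $\zeta+0$. If their sides agree, keep the subinterval whose ends are on opposite sides, which decides the comparison. The simulation cannot run to completion, since the side would then be constant on the open interval. So we find the required $\zeta$.

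Let $z\to\zeta$ from the direction in which the side differs. Near $\zeta$, the purchases, the sequence of events and the order of the canonical schedule are constant, while the funds, event times and labels are affine in $z$. Consider their limits.

On an open interval between limiting event times, every growing set is connected by tight edges and contains no root. No edge leaving it is tight, since its load is still increasing. The set is therefore a cluster. Its spending source has positive balance, and no source before it in the cluster does. Conversely, a born source with positive limiting balance has positive balance for nearby $z$, so it lies in a growing set or in the root cluster. The limit thus obeys the growth rule, and is the process determined by the limiting funds.

Representatives depend only on the time and the spending source, so $m$ converges to the vector of this process. Conditions (P1)–(P3), (S1) and (S2) pass to the limit. We obtain a plan $\widetilde\Pi$ that agrees with $\Pi(\zeta)$ through phase $\ell$ and is clean afterwards, together with a schedule of $\widetilde\Pi$ on the side opposite to $\Pi(\zeta)$. Either Proposition 5.2 applies to this schedule, or $\widetilde\Pi$ and $\Pi(\zeta)$ are the required plans. ∎

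**Theorem 5.4.** There is a constant $\Gamma=O(\varepsilon^{-3})$ with the following property. If the local problem has a reference, one can find, in polynomial time for fixed $\varepsilon$, a solution $H$ with
$$w(H)\ge w_0,\qquad\operatorname{val}(H)\le(\alpha+8\varepsilon)L+M+\Gamma\Delta.$$

*Proof.* It suffices to finish. If the greedy plan for $\lambda=0$ is high, we finish by (4.2). For $\lambda=4\Omega+1$, every vertex with positive prize retains some funds and so lies in the output, which is high. We may therefore apply Proposition 5.3(i).

Inductively, suppose that $\Pi$ and $\Pi'$ are on opposite sides, agree in $\lambda$ and before phase $\ell$, and are clean from phase $\ell$ on. We show how to finish or obtain such a pair for $\ell+1$. Two plans that agree in all phases are on the same side, so we must eventually finish.

We transform phase $\ell$ of $\Pi$ into that of $\Pi'$. To *insert* a purchase, add it with zero funds and raise them continuously to the full amount. To *delete* one, do the reverse. For each purchase $(K,X)$ of $\Pi'$ in this phase, proceed as follows.

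1. While some current purchase $(K',X')$ has $X'\cap X\ne\emptyset$, delete it and repair. To repair, as long as some column violates (P2) with $Z_\ell=X$, insert a purchase of that column claiming the vertices counted in (P2).
2. Insert $(K,X)$.

Finally, delete all purchases not inserted in step 2.

Repairs satisfy (P1) and avoid $X$, and purchases inserted in step 2 are never deleted. Since claimed sets are disjoint and nonempty, there are polynomially many operations. Condition (P2) holds with $Z_\ell=X\cup X'$ during a deletion and its repair, with $Z_\ell=X$ afterwards, and with $Z_\ell=\emptyset$ after step 2. It holds during the final deletions because all claims of $\Pi'$ are present. Thus every intermediate state is an initial segment of a plan.

Complete each state greedily, and put $\Pi$ first and $\Pi'$ last. The side changes somewhere in this sequence, and we locate a change by evaluating the ends of every operation. Excused sets affect neither the greedy completion nor the side. There are three cases.

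*The side changes between $\Pi$ or $\Pi'$ and the greedy completion of its own first $\ell$ phases.* These two plans form the required pair.

*The side changes while the funds of one purchase vary.* Apply Proposition 5.3(ii).

*The side changes when a purchase $(K'',X'')$ with zero funds appears or disappears.* Let $\Pi_1$ be the completed plan with this purchase, and $\Pi_3$ the completed plan without it. Obtain $\Pi_2$ from $\Pi_1$ by removing the purchase and adding $X''$ to $Z_\ell$, leaving the later phases unchanged. The growth process is the same, and $Z_\ell$ lies in three columns, so $\Pi_2$ is a plan.

The canonical schedule of $\Pi_1$ becomes a schedule of $\Pi_2$ if we list the edges of $K''$ first, with label 0, and regard its source as a dummy. Its output has the same vertex set as before, because every vertex carries a source listed after these edges. So if $\Pi_1$ and $\Pi_2$ are on opposite sides, we finish by Proposition 5.2. Otherwise give $\Pi_3$ the same $Z_\ell$ as $\Pi_2$. Then $\Pi_2$ and $\Pi_3$ form the required pair.

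There are $O(\varepsilon^{-1}\log\Delta)$ phases. Every parameter that we fix is an affine combination of earlier ones, with coefficients whose encoding length has a polynomial bound independent of their values. A common denominator therefore gains only polynomially many bits per phase, and the running time is polynomial. ∎

## 6. THE GENERAL PROBLEM

**Theorem 6.1.** Let $c$ be a symmetric metric and fix $\varepsilon>0$. If (1.1)–(1.3) is feasible, a deterministic polynomial time algorithm finds a feasible walk whose value is at most $(1+\ln2+\varepsilon)c(C)+(1+\varepsilon)p(V\setminus C)$ for every feasible walk $C$.

*Proof.* We return the best feasible walk found over all the guesses below, so we may fix $C$. The case of value zero is trivial. By shortcutting, $C$ is a simple path $P$ from $r$, followed by an edge back to $r$ if $r=r'$. Guess the last vertex of $P$, and a power of two $G$ between the value of $C$ and twice that value. Round distances and penalties up to multiples of $\varepsilon G/n$. This adds at most $2\varepsilon G$ to the value of $C$. In these units, all values of interest are integers of size $O(n/\varepsilon)$.

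We supply realizations for Proposition 2.2. For $(W,\emptyset)$ use the empty one. Otherwise consider the local problem on $W$ whose roots are the ends in $I$. For every integer triple $(L,M,\Delta)$ in range, run Theorem 5.4 within a binary search on the integer quota, accepting a run if it returns a solution satisfying both stated bounds. Every quota for which a reference exists is accepted, so the search ends at a quota at least as large as all of them. Join each pair of $I$ directly, and splice the components of the solution into these walks.

Apply Proposition 2.1 to $P$ with $\eta=\varepsilon/(2\Gamma+3)$. Consider a leaf $W$ whose pieces have total length $F_W$ and total diameter $D_W$. Closing each piece by an edge gives a reference with
$$L=F_W+D_W,\qquad M=p(W\setminus P),\qquad\Delta=2D_W$$
and quota $w(W\cap P)$. Hence some supplied realization has at least this prize, and value at most
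$$(\alpha+8\varepsilon)F_W+p(W\setminus P)+(2\Gamma+3)D_W.$$
Sum over the leaves and add the cut edges and the closing edge, if any. Since $\sum D_W\le\eta\,c(P)$, Proposition 2.2 yields a feasible walk of value at most $(\alpha+9\varepsilon)c(C)+p(V\setminus C)$ in the rounded instance. Undoing the rounding and rescaling $\varepsilon$ proves the theorem. ∎

**Corollary 6.2.** In symmetric metrics and for every fixed $\varepsilon>0$, the PCTSP with a quota, $k$-TSP and $k$-stroll have deterministic polynomial time $(1+\ln2+\varepsilon)$-approximation algorithms.

In orienteering no additive error in the length is permitted. We absorb it by giving up part of the optimal path.

**Theorem 6.3.** Let $c$ be a symmetric metric and fix $\varepsilon>0$. Given $r,r'$ and a budget $B\ge c(r,r')$, a deterministic polynomial time algorithm finds a walk from $r$ to $r'$ of length at most $B$ whose prize is at least $1/(1+\ln2+\varepsilon)$ times the maximum.

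*Proof.* Delete the vertices $v$ with $c(r,v)+c(v,r')>B$, and round the prizes down to multiples of $\varepsilon\max_vw_v/n$. This loses at most a fraction $\varepsilon$ of the optimum. As before, represent an optimal walk by a simple path $P$ and possibly a closing edge. We may assume that $P$ has an edge.

Divide $P$ at two vertices into three subpaths, some possibly trivial, each with interior prize at most $w(P)/3$. The *excess* of a subpath is its length minus the distance between its ends. Remove the edges and the interior of a nontrivial subpath of largest excess. What remains is a family $\mathcal P$ of two disjoint paths, with prize at least $2w(P)/3$. Its edges form the other two subpaths $P_1,P_2$, of total excess $e$, say. Bridging the gap by a direct edge leaves at least $e/2$ of the budget unused.

We first find a decomposition of bounded order whose final pieces have length at most $5e$. Let $f_i$ be the distance from the first vertex of $P_i$, and let $\partial f$ denote the increase of a function $f$ along an edge. On $P_i$, the numbers $\rho=c-\partial f_i$ are nonnegative, and over both paths they sum to $e$. Put $f_\pm=f_1\pm f_2$. Then
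$$\partial f_+\ge-\rho\ \text{ on both paths},\qquad\partial f_-\ge-\rho\ \text{ on }P_1,\qquad\partial f_-\le\rho\ \text{ on }P_2.$$
Thus each of $f_\pm$ is monotone on each path, apart from backward movement totaling at most $e$.

If a threshold is crossed $N$ times, $b$ of them backward, then $N\le2+2b$. So $N>2$ implies $N\le4b$. Split at all thresholds with $N\le2$, first along $f_+$ and then along $f_-$. The order is at most 10. On the uncut edges, $\sum|\partial f_+|$ and $\sum|\partial f_-|$ are each at most $4e$. Since $c\le(|\partial f_+|+|\partial f_-|)/2+\rho$, these edges have length at most $5e$.

Refine by Proposition 2.1 with $\eta=\varepsilon/(20\Gamma+100)$. The final pieces now have total diameter $D\le5\eta e$. Each contains at most one subpath of each $P_i$, so their total length is $F\le e+2D$.

For a leaf $W$, use the reference from the preceding proof, with no penalties. Guess its prize exactly, $L$ within a factor $1+\varepsilon$, and $\Delta$ within a factor 2. Apply Theorem 5.4. Then apply Proposition 5.1 between the edgeless solution and the solution found, with
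$$\phi=\frac{3/2-\varepsilon}{(\alpha+8\varepsilon)(1+\varepsilon)}.$$
After joining the pairs, we have a realization with at least a fraction $\phi$ of the prize of the pieces, and length at most $(3/2-\varepsilon)F_W+(4\Gamma+19)D_W$.

Over all leaves, the length increases by at most
$$(1/2-\varepsilon)F+(4\Gamma+19)D\le(1/2-\varepsilon)e+(4\Gamma+20)D\le e/2.$$
So the budget is respected. Proposition 2.2, indexed by prize and tried for all ends of $\mathcal P$, therefore yields a feasible walk with prize at least
$$\tfrac23\,\phi\,w(P)=w(P)/(\alpha+O(\varepsilon)).$$
Rescaling $\varepsilon$ completes the proof. ∎
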